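# Lemniscate Acceleration by Conservation of Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Kim, Ryu, and Das Gupta for lemniscate acceleration, with its exact constant. After a rescaling, the gradient steps of the method lie exactly on a solution of $w''=w-\Omega g$, where $g$ is the current gradient, held constant on each time interval. The theorem is the energy balance of this equation. The method's coefficients exist and are unique by a short equipartition argument. With one sign changed, the same energy balance proves the convergence theorem for ITEM-f.

## 1 Introduction

Nesterov's accelerated method [2] began a long search for the fastest gradient methods. Performance estimation [3] made it possible to pursue the best constants, and led to OGM [4] and OGM-G [5]. Recently, Kim, Ryu, and Das Gupta [1] found *lemniscate acceleration*. Their main theorem states that, for an $L$-smooth convex function $f$ with a minimizer $x_\star$,

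$$\|\nabla f(x_N)\|^2\le \frac{L^2\|x_0-x_\star\|^2}{\Omega_N^2}\le\frac{\varpi^4L^2\|x_0-x_\star\|^2}{(N+1)^4}.$$

Here $\Omega_N$ is defined by a recurrence, and $\varpi=2\int_0^1(1-x^4)^{-1/2}dx$ is the lemniscate constant.

Their proof starts from a four-term Lyapunov sequence extracted from a computer-generated certificate. Its monotonicity is checked through two scalar identities, two one-step relations, a vector identity, and a three-point identity. Its terminal value needs a separate expansion.

### 1.1 Contribution

We replace this verification by two observations:

- The method samples a linear differential equation with piecewise constant force, with no discretization error (Lemma 3).
- The mechanical energy is conserved while the force is constant, and convexity controls the jump when the force changes (Lemma 1).

The recurrence enters the energy argument only as the value of one integral. The last iteration is simply the last time interval. We also replace the nested shooting inductions that construct the coefficients in [1] by a compactness argument.

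The convexity inequalities we use, and their total weights, are those of [1]. The simplification is that neither the weights nor the quadratic cancellations have to be guessed and checked. No lemma of [1] is assumed.

As a second application, we prove the convergence theorem of [1] for ITEM-f. The lemniscate proof does not depend on that part.

### 1.2 Prior work

**Lemniscate acceleration and ITEM-f.** Grimmer, Jo, and Park [6] proved that lemniscate acceleration is the unique optimal fixed-step method in high dimension. Grimmer, Shu, and Wang [7] used it within a randomized method. Both works quote the upper bound from [1], and we know of no earlier simplification of its proof. ITEM-f was found numerically by Taylor and Drori [8] and analyzed in [1]. Drori [9] proved its optimality and gave a potential-function analysis for more general initial conditions.

**Continuous-time analysis.** Suh, Roh, and Ryu [10] derived rates for limiting differential equations from conservation laws in dilated coordinates. Theirs is the closest idea to ours, but we apply it to the discrete method itself. Freezing the gradient and integrating the remaining linear equation exactly is a known discretization technique; see [11].

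**Other borrowed ideas.** Centering the analysis at the last iterate comes from work on OGM-G [12, 13]. Inequality (1) below is the familiar Moreau-envelope form of smooth convexity; see [7, §1.2]. Appendix A adapts a standard argument from equitable division, a problem treated in [14]. A related min–max description of the OGM coefficients appears in [6, Lemma 3.1]. The integral comparison (7) is taken from [1].

### 1.3 Organization

Section 2 gives the energy lemma. Section 3.1 proves the main theorem, and Section 3.2 treats ITEM-f. Appendices A and B contain the facts about the coefficients.

## 2 Methodology

Let $h\colon\mathbb R^d\to\mathbb R$ be convex and $M$-smooth. To each point $x_i$ associate

$$g_i\triangleq\nabla h(x_i),\qquad y_i\triangleq x_i-\frac{g_i}{M},\qquad \ell_i(y)\triangleq h(x_i)-\frac{\|g_i\|^2}{2M}+\langle g_i,y-y_i\rangle .$$

The standard inequality $h(x_i)\ge h(x_j)+\langle g_j,x_i-x_j\rangle+\frac1{2M}\|g_i-g_j\|^2$ [15, Theorem 2.1.5] rearranges to

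$$\ell_j(y_i)\le\ell_i(y_i)\qquad\text{for all }i,j. \tag{1}$$

Given constants $\kappa\in\mathbb R$ and $\omega>0$, a $C^1$ weight $a(t)\ge0$, and a $C^1$ curve $w(t)\in\mathbb R^d$, define

$$E_k(t)\triangleq\frac{\|w'\|^2-\kappa\|w\|^2}{2\omega}+\langle g_k,w\rangle+a\,\ell_k(0).$$

The first two terms are the kinetic and potential energy for the equation $w''=\kappa w-\omega g_k$.

**Lemma 1 (Energy balance).**

1. On an interval where $w''=\kappa w-\omega g_k$, we have $E_k'=a'\,\ell_k(0)$.
2. At a time when $w=a\,y_{k-1}$, we have $E_k\le E_{k-1}$.

*Proof.* For the first claim, $E_k'=\omega^{-1}\langle w''-\kappa w+\omega g_k,\,w'\rangle+a'\ell_k(0)$. For the second, $E_k-E_{k-1}=a\,(\ell_k(y_{k-1})-\ell_{k-1}(y_{k-1}))\le0$ by (1). ∎

## 3 Two algorithms analyzed by energy balance

Throughout, $N\ge1$, $x^+\triangleq x-\frac1L\nabla f(x)$, and $f_\star\triangleq f(x_\star)$.

### 3.1 Lemniscate acceleration for gradient-norm minimization

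#### Algorithm statement

Starting from $x_0\in\mathbb R^d$ and $z_0=0$, the method performs, for $k=0,\dots,N-1$,

$$\begin{aligned}
z_{k+1}&=z_k-\frac{\Omega_N}{L}\left(\frac{1+\rho_{k+1}^2}{2\rho_{k+1}}-\frac{1+\rho_k^2}{2\rho_k}\right)\nabla f(x_k),\\
x_{k+1}&=x_k^++\left(\frac{1+\rho_{k+1}^2}{1-\rho_{k+1}^2}-\frac{1+\rho_{k+2}^2}{1-\rho_{k+2}^2}\right)z_{k+1}.
\end{aligned}\tag{LemniAcc}$$

#### Construction of the coefficients

**Lemma 2.** There is exactly one choice of $\Omega_N>0$ and $1=\rho_0>\rho_1>\dots>\rho_{N+1}=0$ such that

$$\Omega_N(\rho_k-\rho_{k+1})^2=\rho_k(1-\rho_{k+1}^2),\qquad 0\le k\le N. \tag{2}$$

The proof is in Appendix A.

#### Convergence theorem

**Theorem 1** ([1, Theorem 1])**.** Let $f\colon\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with a minimizer $x_\star$. Then (LemniAcc) guarantees

$$\|\nabla f(x_N)\|^2\le \frac{L^2\|x_0-x_\star\|^2}{\Omega_N^2}\le\frac{\varpi^4L^2\|x_0-x_\star\|^2}{(N+1)^4}.$$

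#### 3.1.1 Convergence proof

We first pass a curve through the gradient steps, and then compare its energy at times $0$ and $\infty$.

Replacing $f$ by $f/L$, assume $L=1$. Use Section 2 with $h=f$ and $M=1$, so that $y_k=x_k^+$, $y_\star=x_\star$, and $\ell_\star\equiv f_\star$. Write $\Omega=\Omega_N$ and $t_k\triangleq-\log\rho_k$. Then $0=t_0<\dots<t_N<t_{N+1}=\infty$, and the method reads

$$z_k=z_{k-1}-\Omega(\cosh t_k-\cosh t_{k-1})g_{k-1},\qquad x_k=y_{k-1}+(\coth t_k-\coth t_{k+1})z_k \tag{3}$$

for $1\le k\le N$. Put $g(t)\triangleq g_k$ on $[t_k,t_{k+1})$ for $0\le k\le N$. Let $w$ be the $C^1$, piecewise smooth solution of

$$w''=w-\Omega g,\qquad w(0)=0,\qquad w'(0)=x_0 .$$

**Lemma 3 (Exact sampling).** The curve $Y\triangleq w/\sinh t$ satisfies $Y(t_{k+1})=y_k$ for $0\le k\le N$, where $Y(\infty)$ denotes the limit.

*Proof.* We have $Y'=Z/\sinh^2t$, where $Z\triangleq w'\sinh t-w\cosh t$. Since $Z(0)=0$ and $Z'=-\Omega g\sinh t$, the first equation of (3) gives

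$$Z(t)=z_k-\Omega(\cosh t-\cosh t_k)g_k\qquad\text{on }[t_k,t_{k+1}).$$

By (2), taking limits at the endpoints $0$ and $\infty$,

$$\int_{t_k}^{t_{k+1}}\frac{\cosh t-\cosh t_k}{\sinh^2t}\,dt=\left[\frac{\cosh(t-t_k)-1}{\sinh t}\right]_{t_k}^{t_{k+1}}=\frac{(\rho_k-\rho_{k+1})^2}{\rho_k(1-\rho_{k+1}^2)}=\frac1\Omega .$$

As $Y(0+)=x_0$ and $z_0=0$, integrating $Y'$ gives $Y(t_1)=x_0-g_0=y_0$. For $k\ge1$ it gives

$$Y(t_{k+1})-Y(t_k)=(\coth t_k-\coth t_{k+1})z_k-g_k=y_k-y_{k-1},$$

by the second equation of (3). ∎

*Proof of Theorem 1.* The method commutes with translations and ignores constants added to $f$. We may therefore assume, before defining $w$, that $y_N=0$ and $\ell_N(0)=0$. Applying (1) at $y_N$ and at $x_\star$ gives

$$f_\star\le0,\qquad \ell_k(0)\le0,\qquad \ell_k(0)\le f_\star-\langle g_k,x_\star\rangle. \tag{4}$$

On $[t_N,\infty)$ we have $w=\Omega g_N+e^tu+e^{-t}v$ for constant vectors $u,v$. Lemma 3 gives $2u=Y(\infty)=0$. Hence $w\to\Omega g_N$ and $w'\to0$ as $t\to\infty$. Integrating $(e^{-t}(w+w'))'=-\Omega e^{-t}g$ then yields

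$$\int_0^\infty e^{-t}g(t)\,dt=\frac{x_0}{\Omega}. \tag{5}$$

Apply Lemma 1 with $\kappa=1$, $\omega=\Omega$, and $a=\sinh t$. The energies at the two ends are

$$E_0(0)=\frac{\|x_0\|^2}{2\Omega},\qquad E_N(\infty)=\frac\Omega2\|g_N\|^2 .$$

By Lemma 3, $w(t_k)=a(t_k)y_{k-1}$, so the energy does not increase at the switching times $t_1,\dots,t_N$. On $(t_k,t_{k+1})$, (4) and $\cosh t\ge e^{-t}$ give

$$E_k'=\ell_k(0)\cosh t\le e^{-t}\ell_k(0)\le e^{-t}\big(f_\star-\langle g_k,x_\star\rangle\big).$$

Integrate over $(0,\infty)$, use (5), and multiply by $2\Omega$:

$$\Omega^2\|g_N\|^2\le\|x_0\|^2-2\langle x_0,x_\star\rangle+2\Omega f_\star\le\|x_0-x_\star\|^2+2\Omega f_\star. \tag{6}$$

Since $f_\star\le0$, this proves the first inequality.

For the second, $\rho(1-\rho^2)\le\rho_k(1-\rho_{k+1}^2)$ on $[\rho_{k+1},\rho_k]$. Thus (2) gives

$$\frac{N+1}{\sqrt\Omega}=\sum_{k=0}^N\frac{\rho_k-\rho_{k+1}}{\sqrt{\rho_k(1-\rho_{k+1}^2)}}\le\int_0^1\frac{d\rho}{\sqrt{\rho(1-\rho^2)}}=\varpi, \tag{7}$$

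where the last step substitutes $\rho=x^2$. ∎

The function-value bound of [1] follows as well.

**Corollary 1.** In the setting of Theorem 1,

$$f(x_N)-f_\star\le \frac{L\|x_0-x_\star\|^2}{2\Omega_N}\le\frac{\varpi^2L\|x_0-x_\star\|^2}{2(N+1)^2}.$$

*Proof.* In the normalization above, $f(x_N)=\|g_N\|^2/2$. Also $\Omega=1/\rho_N\ge1$ by (2). Hence $2\Omega(f(x_N)-f_\star)\le\Omega^2\|g_N\|^2-2\Omega f_\star$. Apply (6) and (7). ∎

### 3.2 ITEM-f for function-value contraction

Now let $f$ be $L$-smooth and $\mu$-strongly convex, with $q=\mu/L\in(0,1)$. Write $\alpha=\sqrt q$ and $\beta=\sqrt{1-q}$.

#### Algorithm statement

With $x_{-1}^+=x_0$, the method performs, for $k=0,\dots,N-1$,

$$x_{k+1}=x_k^++\frac{\phi_{N-k-1}}{\phi_{N-k}}\left(\frac{a_k}{\beta^2a_{k+1}}(x_k^+-x_{k-1}^+)+x_k^+-x_k\right). \tag{ITEM-f}$$

Here $\phi_0=\beta$, $\phi_N=(\beta^2\Upsilon+a_N)/\beta$, and $\phi_k=\sqrt{2\Upsilon a_k-q}$ for $0<k<N$.

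#### Construction of the coefficients

The coefficients consist of a number $\Upsilon>1$ and points $P_k=(a_k,b_k)$ with $b_k>0$ and $1/\Upsilon=a_0<\dots<a_{N+1}=\Upsilon$. Put $R=\sqrt{\Upsilon^2-1}$ and $C=(\Upsilon,0)$. The defining conditions are $b_0=\beta R/\Upsilon$, $b_{N+1}=\beta R$, and

$$\|P_k-C\|=R\quad(1\le k\le N),\qquad \langle P_k-C,P_{k+1}-C\rangle=R^2\Big(1-\frac{qa_{k+1}}\Upsilon\Big)\quad(0\le k\le N). \tag{8}$$

In [1] it is shown that exactly one such configuration exists. We neither reprove nor use that fact, since our argument applies to any configuration satisfying these conditions. Appendix B derives the following consequences.

**Lemma 4.** We have $P_N=(\Upsilon-\alpha R,\beta R)$, $b_1=\beta Ra_1$, $a_ka_{N+1-k}=1$ for $1\le k\le N$, and $1/\Upsilon\le2(1-\alpha)^N$.

#### Convergence theorem

**Theorem 2** ([1, Theorem 3])**.** For every $x_0$, (ITEM-f) guarantees

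$$f(x_N)-f_\star\le\Upsilon^{-2}(f(x_0)-f_\star)\le4(1-\sqrt q)^{2N}(f(x_0)-f_\star).$$

#### 3.2.1 Convergence proof

This time we take $\kappa=-1$. The rotations in the proof of [1] become the flow of a harmonic oscillator.

Normalize $L=1$, $x_\star=0$, and $f_\star=0$. Following [8], use Section 2 with $h=f-\frac q2\|\cdot\|^2$, which is convex and $\beta^2$-smooth. Then $x_k^+=\beta^2y_k$, and (1) at $y_\star=0$ gives $\ell_k(0)\le0$.

Let $a(t)=\Upsilon-R\cos t$, so that $a''=-a+\Upsilon$. Choose $0<t_1<\dots<t_N<\pi/2$ with $P_k=(a(t_k),a'(t_k))$. For $k<N$, let $c_k$ and $s_k$ be the cosine and sine of $t_{k+1}-t_k$. Set $(c_N,s_N)=(\beta^2,\alpha\beta)$. For $1\le k\le N$,

$$1-c_k=\frac{qa_{k+1}}\Upsilon,\qquad s_k=\frac{\alpha a_{k+1}\phi_{N-k}}\Upsilon,\qquad c_ka_k+s_kb_k=\beta^2a_{k+1}. \tag{9}$$

For $k<N$, the first identity is (8). The second follows from $s_k^2=1-c_k^2$ and $a_{k+1}a_{N-k}=1$. The third follows from $a_{k+1}-\Upsilon=c_k(a_k-\Upsilon)+s_kb_k$. For $k=N$, substitute the value of $P_N$.

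Put $p=\nabla f(x_0)$ and $\omega=\Upsilon/(\alpha\beta)^2$. Let $w$ be the $C^1$ solution of

$$w''=-w-\omega g_k\ \text{ on }(t_k,t_{k+1}),\qquad w(t_1)=a_1y_0,\qquad w'(t_1)=b_1y_0-\frac{p}{\alpha\beta}.$$

Write $w_k=w(t_k)$ and $w_k'=w'(t_k)$. If $N=1$, only the initial data are needed.

**Lemma 5 (Exact sampling).** For $1\le k\le N$, we have $w_k=a_ky_{k-1}$ and $c_kw_k+s_kw_k'=a_{k+1}x_k$.

*Proof.* Put $v_k=w_k'-b_ky_{k-1}$. Given the first equality, (9) shows that the second is equivalent to

$$x_k-x_{k-1}^+=\frac{\alpha\phi_{N-k}}{\Upsilon}v_k. \tag{10}$$

For $k=1$, both sides equal $-\phi_{N-1}p/(\beta\Upsilon)$, because $a_0/a_1=a_N/\Upsilon$.

Suppose both equalities hold at some $k<N$. Solving the equation forward, and using $\omega(1-c_k)=a_{k+1}/\beta^2$, we obtain

$$w_{k+1}=c_kw_k+s_kw_k'-a_{k+1}g_k/\beta^2=a_{k+1}y_k.$$

Solving the equations for $w$ and $a$ backward gives

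$$w_k=c_kw_{k+1}-s_kw_{k+1}'-a_{k+1}g_k/\beta^2,\qquad a_k=c_ka_{k+1}-s_kb_{k+1}+qa_{k+1}.$$

Subtract $y_k$ times the second from the first. Since $g_k/\beta^2+qy_k=x_k-x_k^+$, the result is

$$s_kv_{k+1}=\frac{a_k}{\beta^2}(x_k^+-x_{k-1}^+)+a_{k+1}(x_k^+-x_k).$$

By (9) and the update rule, this is (10) at $k+1$. ∎

*Proof of Theorem 2.* Since $a'\ell_k(0)\le0$, Lemmas 1 and 5 give $E_N(t_N)\le E_0(t_1)$. It remains to evaluate the two ends.

At the start, $x_0=\beta^2y_0+p$ and $g_0=\beta^2(p-qy_0)$, so

$$f(x_0)=\ell_0(y_0)+\frac{\|g_0\|^2}{2\beta^2}+\frac q2\|x_0\|^2=\ell_0(y_0)+\frac12\|p\|^2+\frac{q\beta^2}2\|y_0\|^2.$$

By (8) and Lemma 4, $a_1^2+b_1^2=2\Upsilon a_1-1$ and $\alpha b_1=\beta(\Upsilon a_1-1)$. Therefore

$$\begin{aligned}\Upsilon E_0(t_1)&=\Upsilon a_1\ell_0(y_0)+q\beta^2(\Upsilon a_1-\tfrac12)\|y_0\|^2-\beta^2(\Upsilon a_1-1)\langle p,y_0\rangle+\tfrac12\|p\|^2\\&=f(x_0)+(\Upsilon a_1-1)\ell_0(0)\le f(x_0).\end{aligned}$$

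At the end, put $u=w_N/\Upsilon$ and $v=w_N'/\Upsilon$. Lemma 5 gives $x_N=\beta(\beta u+\alpha v)$, and hence $x_N-u=\alpha(\beta v-\alpha u)$. Also $h(x_N)\le\ell_N(u)+\frac{\beta^2}2\|x_N-u\|^2$, the difference being $\frac{\beta^2}{2}\|u-y_N\|^2$. Adding $\frac q2\|x_N\|^2$,

$$f(x_N)\le\ell_N(u)+\frac{\alpha^2\beta^2}{2}(\|u\|^2+\|v\|^2)=\frac{E_N(t_N)+(\Upsilon-a_N)\ell_N(0)}\Upsilon\le\frac{E_N(t_N)}\Upsilon.$$

Thus $f(x_N)\le f(x_0)/\Upsilon^2$. Lemma 4 gives the explicit rate. ∎

## 4 Conclusion

Lemniscate acceleration and ITEM-f sample the equations $w''=\pm w-\omega g$ exactly, and one energy balance proves both guarantees. In each case, the coefficient recurrence chooses the length of a time interval so that the frozen force contributes exactly one gradient step.

## Appendix A. Deferred proof for lemniscate acceleration

*Proof of Lemma 2.* Define the *size* of an interval $[s,r]\subseteq[0,1]$ to be $0$ if $s=r$, and otherwise

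$$\frac{(r-s)^2}{r(1-s^2)}=\Big(1-\frac sr\Big)\Big(1-\frac{1-r}{1-s}\Big)\frac1{1+s}.$$

The factorization shows that size increases strictly under proper inclusion. Size is also continuous. Indeed, the factors lie in $[0,1]$, and as $(s,r)\to(c,c)$, the first tends to $0$ if $c>0$ and the second does if $c<1$. Equation (2) asks for a partition of $[0,1]$ into $N+1$ intervals of equal size $1/\Omega_N$.

*Existence.* By compactness, some partition $1=\rho_0\ge\dots\ge\rho_{N+1}=0$ minimizes the largest size $m$, and $m>0$. Among the minimizers, take one with the fewest intervals of size $m$. If the sizes are not all equal, an interval of size $m$ adjoins a smaller one. Moving their common endpoint slightly makes both sizes less than $m$, which contradicts the choice. So all sizes equal $m$, and no interval is degenerate.

*Uniqueness.* Let $\rho$ and $\rho'$ be two solutions, with common sizes $m\ge m'$. No interval of $\rho'$ can properly contain an interval of $\rho$. Hence $\rho_k'\ge\rho_k$ implies $\rho_{k+1}'\ge\rho_{k+1}$, and $\rho_k'>\rho_k$ implies $\rho_{k+1}'>\rho_{k+1}$. The sequences agree at $k=0$ and $k=N+1$, so they agree everywhere, and $m=m'$. ∎

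## Appendix B. Deferred proof for ITEM-f

The map $T$ and the half-angle estimate below come from [1]. Viewing $T$ as an inversion lets us avoid the shooting analysis used there.

*Proof of Lemma 4.* At $k=N$, (8) gives $b_N=\beta R$. Since $a_N<\Upsilon$, it follows that $a_N=\Upsilon-\alpha R$. At $k=0$, substituting $P_0-C=\frac R\Upsilon(-R,\beta)$ gives $b_1=\beta Ra_1$.

*Symmetry.* The circle has equation $a^2+b^2-2\Upsilon a+1=0$, and $T(a,b)=(1/a,b/a)$ preserves its upper half. Put $S=(-1,0)$. A point $P=(a,b)$ of the circle satisfies

$$\|P-S\|^2=2(\Upsilon+1)a,\qquad TP=S+(P-S)/a.$$

So on the circle, $T$ is an inversion centered at $S$. The distance formula for inversions gives $\|TP-TP'\|^2=\|P-P'\|^2/(aa')$.

For $1\le k<N$, (8) says that $\|P_k-P_{k+1}\|^2=2qR^2a_{k+1}/\Upsilon$. Together with $a_k<a_{k+1}$ and $b_k>0$, this determines $P_k$ from $P_{k+1}$. By the distance formula, the points $Q_k=TP_{N+1-k}$ obey the same rule. Moreover, $Q_N=(1/a_1,\beta R)$ with $1/a_1<\Upsilon$, so $Q_N=P_N$. Hence $Q_k=P_k$ for all $1\le k\le N$, and $a_ka_{N+1-k}=1$.

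*Rate.* With the angles $t_k$ of Section 3.2.1 and $\lambda=\Upsilon+R=1/(\Upsilon-R)$, put

$$\tau_k=\tan\frac{t_k}2=\frac{b_k}{\lambda-a_k}=\frac{a_k-1/\lambda}{b_k}.$$

From $b_1=a_1b_N$ and $a_1a_N=1$ we get $\tau_1\tau_N=1/\lambda$. From $\cos t_N=\alpha$ we get $\tau_N^2\le1-\alpha$. For $k<N$, we have $a_{k+1}/\Upsilon\ge1-\cos t_{k+1}$, so (8) gives

$$\alpha\sin\frac{t_{k+1}}2\le\sin\frac{t_{k+1}-t_k}2=\sin\frac{t_{k+1}}2\,\cos\frac{t_k}2\,\Big(1-\frac{\tau_k}{\tau_{k+1}}\Big).$$

Thus $\tau_k\le(1-\alpha)\tau_{k+1}$, and

$$\frac1{2\Upsilon}\le\frac1\lambda=\tau_1\tau_N\le(1-\alpha)^{N-1}\tau_N^2\le(1-\alpha)^N.\qquad ∎$$
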